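# How Far a Jordan Center Can Be from the Source of a Most Likely Infection Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only some nodes of a Susceptible-Infected (SI) outbreak reveal their state, a standard estimate of its origin is the source of a most likely infection path. Luo, Tay and Leng proved that this source is a Jordan center of the observed nodes, provided that the network is a tree and the observation probabilities are large enough. We remove the second condition and extend the theorem to Ptolemaic networks. We show that on every other network it fails once suitable trees are attached. We then prove a version for general networks. If every induced path is at most $\kappa$ hops longer than the distance between its ends, then the source is within $\kappa^2/8+O(\kappa)$ hops of every Jordan center, whatever the size of the outbreak. The constant $1/8$ is best possible. On every chordal network, with trees attached as needed, the infection range of the source exceeds that of a Jordan center by exactly $\lceil\kappa/2\rceil$ in the worst case.

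## I. Introduction

An investigator who wants to trace a rumor or a disease to its origin often has only a contact network and an incomplete list of cases. A simple rule is to choose a *Jordan center*, a node whose largest distance to a listed case is as small as possible. The rule needs neither the infection probability nor the reporting probabilities.

Its usual justification is that, on a tree, the most probable history explaining the list starts at a Jordan center. Contact networks have cycles, however, and the rule is applied to them as a heuristic. We determine which cycle structures preserve the justification, and how far it can fail on the others.

### A. Related Works

Shah and Zaman [1] studied maximum likelihood source estimation for the SI model. Zhu and Ying [2] introduced the most likely infection path criterion, and showed that it selects a Jordan center in a Susceptible-Infected-Recovered (SIR) model on trees.

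Our starting point is Theorem 1 of Luo, Tay and Leng [3]. In their SI model, a susceptible node is infected with probability $p$ per time slot, and an infected node $u$ is observed with probability $q_u$. They prove that the criterion selects a Jordan center if the network is a tree of minimum degree at least two and
$$q_u\ge \max(0,\,2-1/p)\quad\text{for all }u. \tag{1}$$

The reference [4] reaches the same conclusion for a heterogeneous SIR model with sparse observations, and [5] treats several further spreading models and multiple sources. These optimality theorems are all for trees, and the recent survey [6] also states the result under that assumption. Guarantees on networks with cycles, such as those in [7], [8], concern other criteria and complete observations. We know of no earlier work that characterizes the networks on which the theorem of [3] holds, or bounds its failure elsewhere.

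We use several established graph notions. Ptolemaic graphs were characterized by Howorka [9], and distance-hereditary graphs by Bandelt and Mulder [10], among others. The parameter $\kappa$ is the additive stretch number studied in [11], [12]. Our Lemma 6 is a variant of known eccentricity estimates for hyperbolic graphs (see [13]). Hardness of reconstructing cascades in a different model is shown in [14].

### B. Our Contributions

We keep the spreading model and the criterion of [3], and drop (1).

(i) We prove that the criterion selects a Jordan center on every Ptolemaic network. Conversely, every other network becomes a counterexample when suitable trees are attached, even under (1) (Theorem 1).

(ii) On any network, we show that the selected source is within $\kappa^2/8+5\kappa+12$ hops of every Jordan center (Theorem 2).

(iii) We show that the term $\kappa^2/8$ is sharp, and that the worst-case discrepancy is bounded if and only if $\kappa$ is finite. We determine the worst-case excess in infection range exactly for every chordal network (Theorem 3).

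(iv) We compute a most likely infection path in polynomial time when $\kappa=0$, and prove NP-hardness when $\kappa\le1$ (Propositions 2 and 3).

The proofs in [2]–[5] move the source across an edge that separates the tree into independent parts. Such an edge need not exist in our setting. We show instead that an infection path that cannot be restarted later forces an induced ladder in the network, and we bound the size of that ladder.

Section II sets up the problem. Section III treats Ptolemaic networks, Section IV treats general networks, and Section V concludes.

## II. Problem Formulation

This section recalls the model and the estimator of [3] and fixes our terminology.

### A. Infection Spreading Model

A *network* is a connected simple graph $G=(V,E)$, finite or infinite, in which every node has finite degree. At time $0$ only the source is infected. An uninfected node with an infected neighbor is *susceptible*. In each slot, every susceptible node becomes infected independently with probability $p\in(0,1)$, and then stays infected. As in [3], this probability does not depend on the number of infected neighbors.

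An infected node $u$, including the source, is *explicit* with probability $q_u\in[0,1]$, independently of everything else. At an unknown time $t\ge0$ we see the set $V_{\mathbf e}$ of explicit nodes. We assume that $V_{\mathbf e}$ is finite and non-empty, and has positive probability for some source and time.

### B. Most Likely Infection Path and Source Estimator

Let $N[A]$ consist of the nodes of $A$ and their neighbors. It is convenient to count time backwards, so let $I_j$ be the infected set $j$ slots before the observation. An *infection path* with source $v$ and elapsed time $t$ is a chain
$$\{v\}=I_t\subseteq I_{t-1}\subseteq\dots\subseteq I_0,\qquad I_j\subseteq N[I_{j+1}].$$
Each $I_j$ is connected. The path is *consistent* if $V_{\mathbf e}\subseteq I_0$.

The *age* of an infected node is $a(w)=\max\{j:w\in I_j\}$, and we put $a(w)=-1$ for uninfected nodes. We identify the path with $a$. The source is the unique oldest node, and every other infected node has an older neighbor.

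For $0\le j<t$, the susceptible nodes that escape infection in the step from $I_{j+1}$ to $I_j$ form the set $F_j=N[I_{j+1}]\setminus I_j$. Given the source, the probability of a consistent path together with the observation is
$$P(a)=p^{|I_0|-1}(1-p)^{\sum_{j<t}|F_j|}\prod_{u\in V_{\mathbf e}}q_u\prod_{u\in I_0\setminus V_{\mathbf e}}(1-q_u). \tag{2}$$
A *most likely infection path* maximizes (2) over all sources, elapsed times and consistent paths. The estimator is its source.

The maximum is attained. Indeed, slots after the whole network is infected can be deleted, every other slot contributes a factor of at most $\max(p,1-p)$, and there are finitely many consistent paths for each $t$.

Ties can occur: on a finite line of explicit nodes, every node is the source of a most likely path. We call a most likely path *minimal* if it has the smallest elapsed time among them. This tie-breaking rule will be unnecessary if $G$ has *no dead ends*, meaning that for all nodes $c,w$, some neighbor of $w$ is farther from $c$ than $w$ is. For trees, this is exactly the degree assumption of [3].

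### C. Some Notations and Definitions

1) The distance in $G$ is $d$. The *infection range* of $v$ is $\bar d(v)=\max_{x\in V_{\mathbf e}}d(v,x)$. Its minimum is $R$, and its minimizers are the *Jordan centers*. A consistent path with source $v$ satisfies $R\le\bar d(v)\le t$.

2) The *excess* of a graph path is its length minus the distance between its ends. Let $\kappa=\kappa(G)$ be the supremum of the excesses of induced paths. Deleting a node from an induced cycle of length $\ell\ge4$ leaves an induced path of excess $\ell-4$. Hence
$$\text{every induced cycle has length at most }\kappa+4. \tag{3}$$

3) A network is *distance-hereditary* if $\kappa=0$, and *chordal* if it has no induced cycle of length at least four. It is *Ptolemaic* if it is both [9]. Examples are trees, and trees whose nodes are replaced by cliques with adjacent cliques completely joined. The latter can have arbitrarily large connectivity and diameter.

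4) A *tree extension* of $G$ is a network obtained by attaching disjoint trees, each at a single node of $G$. We count $G$ as a tree extension of itself. This operation preserves distances between old nodes and creates no cycle. It also preserves $\kappa$, since an induced path can use the new trees only at its ends, where they add no excess. A *ray* is a one-way infinite path.

## III. Source Estimation for Ptolemaic Networks

We first derive a structural property of most likely paths that holds on every network. We then use it to decide when their sources are Jordan centers.

### A. Structure of a Most Likely Infection Path

**Definition 1.** Fix a consistent path with elapsed time $t$. A *route* of length $m\le t$ from $z_m$ to $z_0$ is a sequence $(z_m,\dots,z_0)$ such that $z_i\in I_i$ for all $i$, and consecutive entries are equal or adjacent. The path is *reduced* if $t=0$, or if no node has routes of length $t-1$ to all explicit nodes.

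Tracing an infection backwards shows that the source has a route of length $t$ to each infected node. Since the sets $I_j$ are nested, an entry of a route remains admissible when moved to a smaller index. A shorter route that starts in $I_{t-1}$ can be padded to length $t-1$ by repeating its first entry.

Shortening the elapsed time is also the first step in [2]–[5]. The next lemma does so while changing the source, by a pathwise form of the standard monotone coupling.

**Lemma 1.** *If a consistent path $a$ with elapsed time $t$ is not reduced, there is a consistent path $a'$ with elapsed time $t-1$ and $P(a')\ge P(a)$. The inequality is strict if $P(a)>0$ and $G$ has no dead ends.*

*Proof.* Let $c$ have routes of length $t-1$ to all explicit nodes. Define
$$I'_{t-1}=\{c\},\qquad I'_j=N[I'_{j+1}]\cap I_j\quad(0\le j\le t-2).$$
Since $I'_{j+1}\subseteq I_{j+1}\subseteq I_j$, these sets form an infection path $a'$. Along each given route, downward induction gives $z_i\in I'_i$. Thus $a'$ is consistent.

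We have $I'_0\subseteq I_0$ and
$$F'_j=N[I'_{j+1}]\setminus I_j\subseteq F_j\qquad(j\le t-2).$$
Put $F'_{t-1}=\emptyset$. By (2), $P(a')\ge P(a)$. If $P(a)>0$, equality requires $I'_0=I_0$ and $F'_j=F_j$ for all $j<t$.

Suppose that $G$ has no dead ends. For $0\le j<t$, every node of $I'_j\cup F'_j$ is within distance $t-1-j$ of $c$. The finite set
$$D=\{w\in I_0:a(w)+d(c,w)\ge t\}$$
contains the source of $a$. Choose $w\in D$ farthest from $c$.

If $d(c,w)\ge t$, then $w\in I_0\setminus I'_0$. Otherwise put $j=t-1-d(c,w)$, so that $w\in I_{j+1}$. Let $z$ be a neighbor of $w$ with $d(c,z)=t-j$. By the choice of $w$ we have $z\notin D$, and hence $z\notin I_j$. Therefore $z\in F_j\setminus F'_j$. In both cases the inequality is strict. ∎

The following is an immediate consequence.

**Proposition 1.** *Every minimal most likely infection path is reduced. If $G$ has no dead ends, then every most likely infection path is reduced.*

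Being reduced does not involve $p$ or the $q_u$. We now show what it implies about the network.

**Definition 2.** A *ladder of order $t$* consists of two node-disjoint induced paths $(x_0,\dots,x_{t-1})$ and $(y_0,\dots,y_{t-1})$, called *rails*, with the following properties.

(i) Every edge of $G$ between the rails has the form $x_iy_i$. Such an edge is a *rung* at *height* $i$.

(ii) If $x_{t-1}$ and $y_{t-1}$ are not adjacent, they have a common neighbor outside the rails that is adjacent to no other rail node.

**Lemma 2.** *If there is a reduced path with elapsed time $t\ge1$, then $G$ contains a ladder of order $t$ with $x_0,y_0\in V_{\mathbf e}$.*

*Proof.* Let $v$ be the source, and note that $I_{t-1}\subseteq N[\{v\}]$. For $w\in I_{t-1}$, let $S(w)$ be the set of explicit nodes to which $w$ has a route of length at most $t-1$. These sets cover $V_{\mathbf e}$. None of them equals $V_{\mathbf e}$, because the path is reduced. So at least two distinct sets among them are maximal under inclusion.

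We choose $w,w'\in I_{t-1}$ with $S(w)$ and $S(w')$ incomparable, as follows.

- *Case A.* If some $S(w)$ is incomparable with $S(v)$, take this $w$ and $w'=v$.
- *Case B.* Otherwise, take two distinct maximal sets $S(w)$ and $S(w')$. Both contain $S(v)$, and neither $w$ nor $w'$ is $v$.

Pick $x\in S(w)\setminus S(w')$ and $y\in S(w')\setminus S(w)$. In both cases $x\notin S(v)$. In Case B, also $y\notin S(v)$.

No route from $w$ to $x$ is shorter than $t-1$, since prepending $v$ would give $x\in S(v)$. The same argument applies to routes from $w'$ to $y$ in Case B. In Case A, prepending $w$ to a shorter route from $w'$ to $y$ would give $y\in S(w)$. We can therefore choose shortest routes
$$(w=x_{t-1},\dots,x_0=x),\qquad (w'=y_{t-1},\dots,y_0=y).$$
Each is an induced path, since a repeated node or a chord would let us delete entries and obtain a shorter route.

Suppose that $x_i$ is equal or adjacent to $y_j$ for some $j<i$. Then
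$$(x_{t-1},\dots,x_i,y_j,\dots,y_0)$$
is a route of length at most $t-1$, because no index has increased. This contradicts $y\notin S(w)$. The case $j>i$ similarly contradicts $x\notin S(w')$. If $x_i=y_i$, splicing the routes at that node again gives $y\in S(w)$. Thus the rails are disjoint and (i) holds.

In Case A, the top nodes $w$ and $v$ are adjacent. In Case B, $v$ is a common neighbor of the top nodes. It is neither equal nor adjacent to a rail node of height at most $t-2$, as otherwise $x$ or $y$ would belong to $S(v)$. This proves (ii). ∎

Call a height a *link* if it carries a rung or equals $t-1$. To *cross* at a link is to change rails along its rung or, if there is none, through the common neighbor in (ii). List the links as $h_0<\dots<h_r=t-1$. The interval between consecutive links is a *cell*, and their difference is its *length*. A cell of length $g$ is bounded by an induced cycle of length at least $2g+2\ge4$.

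Climbing from $x_0$ to height $h_0$, crossing, and descending to $y_0$ gives an induced path of length at least $2h_0+1$. In Lemma 2 both ends are explicit, so their distance is at most $2R$. Hence
$$2h_0+1\le 2R+\kappa. \tag{4}$$
A ladder in a chordal network has no cell, so $h_0=t-1$. We conclude that
$$t\le R+\lceil\kappa/2\rceil\quad\text{for every reduced path in a chordal network.} \tag{5}$$

### B. When the Source Is a Jordan Center

Inequality (5) will give the positive half of Theorem 1. For the converse we need to steer the most likely path. The following lemma is proved in Appendix A.

**Lemma 3.** *Let $p\in(0,1)$, and give all nodes the same observation probability $q\in(0,1]$. Let $V_{\mathbf e}=\{w_1,\dots,w_n\}$, $n\ge2$, be the infected set of an infection path $a^*$ in a network $H$. One can attach finitely many rays to $H$, at least one at each $w_i$, so that every most likely path in the resulting network has its source in $V_{\mathbf e}$, and its restriction $a$ to $H$ is an infection path satisfying*

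(i) *$I_1\subseteq V_{\mathbf e}$;*

(ii) *$(a(w_1),\dots,a(w_n))\le(a^*(w_1),\dots,a^*(w_n))$ in lexicographic order.*

Say that $G$ *forces a gap of $g$* if the following holds for every $p\in(0,1)$ and every common $q\in(0,1]$. There are a tree extension of $G$, with no new node of degree one, and a set $V_{\mathbf e}$ for which the source $v$ of *every* most likely path has $\bar d(v)\ge R+g$. Such a source is at least $g$ hops from every Jordan center.

**Lemma 4.**

(i) *A network with an induced path of excess $k\ge1$ forces a gap of $\lceil k/2\rceil$.*

(ii) *A network with an induced four-cycle forces a gap of $1$.*

*Proof.* (i) Let the path have length $L$ and ends $x,y$, so that $d(x,y)=L-k$. Attach a path of length $A=2L+1$ at $x$, and one of length $L$ at $y$. Let $V_{\mathbf e}$ be the union of the three paths, which is an induced path. Let $x'$ be the new neighbor of $x$.

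Let $a^*$ start at $x$ with elapsed time $A$ and spread through $V_{\mathbf e}$ without delay. Then $a^*(x')=A-1$. Apply Lemma 3 with $w_1=x'$.

Suppose that a most likely path starts at a new node of the path attached at $x$. By Lemma 3(i), a route in $H$ from its source to the opposite end of $V_{\mathbf e}$ stays in $V_{\mathbf e}$. It therefore visits $x'$ at an index of at least $2L+1$. Thus $a(x')\ge A$, contrary to Lemma 3(ii).

Every other node of $V_{\mathbf e}$ has infection range at least $A$. On the other hand, the node $j=\lceil k/2\rceil$ hops along the path attached at $x$ has infection range at most
$$\max(A-j,\ j+2L-k)=A-j.$$

(ii) Let the cycle be $u_1u_2u_3u_4$. Attach one new neighbor to each of $u_1,u_2,u_3$, and let $V_{\mathbf e}$ consist of these seven nodes. Then $\bar d(u_2)=2$, while the other six nodes have infection range at least $3$.

Let $a^*$ start at $u_4$ with elapsed time $3$ and spread through $V_{\mathbf e}$ without delay, so that $a^*(u_2)=1$. Apply Lemma 3 with $w_1=u_2$. Every most likely path has $a(u_2)\le1<\bar d(u_2)$. Its source is therefore one of the other six nodes. ∎

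We can now state the first main result.

**Theorem 1.**

(a) *Let $G$ be Ptolemaic, and let $p\in(0,1)$ and $q_u\in[0,1]$ be arbitrary. Every minimal most likely infection path starts at a Jordan center of $V_{\mathbf e}$ and has elapsed time $R$. If $G$ has no dead ends, this holds for every most likely infection path.*

(b) *If $G$ is not Ptolemaic, then for every $p\in(0,1)$ and every common $q\in(0,1]$, there are a tree extension of $G$ and an observation for which no most likely infection path starts at a Jordan center.*

*Thus the conclusion of* (a) *holds on all tree extensions of $G$ if and only if $G$ is Ptolemaic.*

*Proof.* For (a), Proposition 1 and (5) with $\kappa=0$ give $R\le\bar d(v)\le t\le R$.

For (b), either $\kappa\ge1$, or $\kappa=0$ and $G$ is not chordal. In the latter case, (3) shows that $G$ has an induced four-cycle. Lemma 4 applies in both cases.

The final statement follows because tree extensions of Ptolemaic networks are Ptolemaic. ∎

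Part (a) contains Theorem 1 of [3]. Part (b) allows $q=1$ and creates no leaves, so neither (1) nor the degree assumption of [3] would enlarge the class.

### C. Finding an Optimal Jordan Center

A Ptolemaic network can have many Jordan centers, and they need not be equally likely. We select an optimal one by the usual method of dynamic programming along an elimination order.

Two nodes are *twins* if they have the same neighbors apart from each other. Every finite connected distance-hereditary graph can be reduced to one node by repeatedly deleting a node of degree one or one of a pair of twins [10]. Such an order can be found in polynomial time.

**Proposition 2.** *Let $G$ be distance-hereditary with $n$ nodes, and let $T\ge R$. Given an elimination order, (2) can be maximized over consistent paths of elapsed time at most $T$ in $O(n(T+1)^3)$ arithmetic operations.*

*Proof.* For a labeling $a:V\to\{-1,\dots,T\}$, let $m_w$ be the largest label of a neighbor of $w$, or $-1$ if there is none. The labeling is an infection path if and only if exactly one node satisfies $a(w)\ge\max(0,m_w)$.

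Put $\theta_w=q_w$ on $V_{\mathbf e}$ and $\theta_w=1-q_w$ elsewhere. Define
$$f_w(\alpha,m,\sigma)=\begin{cases}\theta_w,&\sigma=1,\ \alpha\ge\max(0,m),\\ \theta_w\,p(1-p)^{m-\alpha-1},&\sigma=0,\ 0\le\alpha<m,\\ (1-p)^{\max(m,0)},&\sigma=0,\ \alpha=-1,\ w\notin V_{\mathbf e},\\ 0,&\text{otherwise.}\end{cases}$$
By (2), we must maximize $\prod_wf_w(a(w),m_w,\sigma_w)$ over labelings and over $\sigma\in\{0,1\}^V$ with $\sum_w\sigma_w=1$.

Write $\vee$ for maximum. When $w'$ is deleted as a leaf at $w$ or as a twin of $w$, replace $f_w(\alpha,m,\sigma)$ by
$$\begin{array}{ll}\max_{\beta}\ f_w(\alpha,m\vee\beta,\sigma_1)\,f_{w'}(\beta,\alpha,\sigma_2)&\text{(leaf)},\\[2pt] \max_{\alpha_1\vee\alpha_2=\alpha}\ f_w(\alpha_1,m\vee\alpha_2,\sigma_1)\,f_{w'}(\alpha_2,m\vee\alpha_1,\sigma_2)&\text{(adjacent twins)},\\[2pt] \max_{\alpha_1\vee\alpha_2=\alpha}\ f_w(\alpha_1,m,\sigma_1)\,f_{w'}(\alpha_2,m,\sigma_2)&\text{(non-adjacent twins)},\end{array}$$
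maximizing also over $\sigma_1+\sigma_2=\sigma$. In each case the remaining factors depend on the labels of the pair only through $\alpha$, so the optimum is unchanged.

Each deletion costs $O((T+1)^3)$ operations. At the last node we maximize $f(\alpha,-1,1)$, and backtracking recovers the path. ∎

By Theorem 1, the choice $T=R$ returns a most likely path, and hence an optimal Jordan center, on every finite Ptolemaic network.

## IV. Source Estimation for General Networks

Outside the Ptolemaic class, the estimator can differ from every Jordan center. We now bound the difference and show that the bound is sharp.

### A. Distance to the Jordan Centers

Inequality (4) controls a ladder below its lowest link. The next lemma controls the rest.

**Lemma 5.** *If $\kappa<\infty$, every ladder of order $t$ satisfies*
$$t-1-h_0\le\frac{(\kappa+3)^2}{8}+\frac{5\kappa}{2}+1.$$
*If $\kappa=0$, then $t-1-h_0\le1$.*

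*Proof.* We may assume $r\ge1$, so that $h_0$ carries a rung. We construct paths made of runs along the rails and crossings. Such a path is induced if different runs on the same rail are at least two heights apart, and if it crosses at every link where it visits both rails.

*The number of cells.* Let $m=\lfloor r/2\rfloor$. Start at $x_{h_0}$ and climb, crossing at $h_0,h_2,\dots,h_{2m}$ and stopping after the last crossing. This path is induced and has length at least $h_{2m}-h_0+m+1$. Its ends are at distance at most $h_{2m}-h_0+1$. Hence $m\le\kappa$, and
$$r\le2\kappa+1. \tag{6}$$
By (3), the length $g$ of any cell satisfies
$$g-1\le\kappa/2. \tag{7}$$
These two bounds prove the claim for $\kappa=0$.

*Pairs of cells.* List the cells of length at least two from bottom to top as $[\alpha_i,\beta_i]$, $1\le i\le n$, and put $g_i=\beta_i-\alpha_i$. For $i<j$, consider the following path.

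1. Start at $x_{\beta_i-2}$ and descend to height $\alpha_i$.
2. Climb to height $\beta_j$, crossing at $\alpha_i,\alpha_{i+1},\dots,\alpha_j$ and finally at $\beta_j$.
3. Descend to height $\alpha_j+2$.

Consecutive crossing heights differ by at least two. The first run ends at least two below $\alpha_{i+1}$, and the last run ends two above $\alpha_j$. Neither run contains a link other than the one where it crosses. The path is therefore induced.

Its length is at least
$$(g_i-2)+(\beta_j-\alpha_i)+(g_j-2)+(j-i+2).$$
Since $\beta_i\le\alpha_j<t-1$, there is a rung at $\beta_i$, so the ends are at distance at most $\alpha_j-\beta_i+5$. Using $\beta_j-\alpha_i=g_i+g_j+\alpha_j-\beta_i$, we find that the excess is at least $2g_i+2g_j+(j-i)-7$. Thus
$$(g_i-1)+(g_j-1)\le\frac{\kappa+3-(j-i)}{2}. \tag{8}$$

*Summation.* Pair $i$ with $n+1-i$ for $i\le s=\lfloor n/2\rfloor$. The index differences add up to at least $1+3+\dots+(2s-1)=s^2$. Apply (8) to the pairs, and (7) to the unpaired cell if there is one. This gives
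$$\sum_{i=1}^n(g_i-1)\le\frac{s(\kappa+3)-s^2}{2}+\frac\kappa2\le\frac{(\kappa+3)^2}{8}+\frac\kappa2.$$
Finally, $t-1-h_0=r+\sum_i(g_i-1)$, and (6) completes the proof. ∎

The following lemma, proved in Appendix B, converts infection ranges into distances.

**Lemma 6.** *For every node $v$ and every Jordan center $c$,*
$$d(v,c)\le\bar d(v)-R+\kappa+9.$$

**Theorem 2.** *Let $G$ be any network with $\kappa<\infty$, and let $p\in(0,1)$ and $q_u\in[0,1]$ be arbitrary. If a minimal most likely infection path has source $v$ and elapsed time $t$, then*
$$R\le\bar d(v)\le t\le R+\frac{\kappa^2}{8}+4\kappa+3,$$
*and every Jordan center $c$ satisfies*
$$d(v,c)\le\frac{\kappa^2}{8}+5\kappa+12.$$
*Moreover, $t\le R+\lceil\kappa/2\rceil$ if $G$ is chordal, and $t\le R+1$ if $G$ is distance-hereditary. If $G$ has no dead ends, all these bounds hold for every most likely infection path.*

*Proof.* The path is reduced by Proposition 1. The bounds on $t$ are trivial if $t=0$. Otherwise take the ladder of Lemma 2. By (4) and Lemma 5,
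$$t\le R+\frac{\kappa+1}{2}+\frac{(\kappa+3)^2}{8}+\frac{5\kappa}{2}+1=R+\frac{\kappa^2+30\kappa+21}{8}.$$
This gives the first bound, and Lemma 6 gives the second.

The chordal bound is (5). If $\kappa=0$, then $h_0\le R-1$ by (4), and $t\le h_0+2$ by Lemma 5. ∎

### B. Sharpness of the Bounds

Let $\gamma(G)$ be the supremum of $\bar d(v)-R$ over all tree extensions of $G$, all parameters and observations, and all sources $v$ of minimal most likely paths.

**Theorem 3.**

(a) *Every network satisfies*
$$\lceil\kappa/2\rceil\le\gamma(G)\le\kappa^2/8+4\kappa+3.$$
*In particular, $\gamma(G)$ is finite if and only if $\kappa$ is finite.*

(b) *If $G$ is chordal, then $\gamma(G)=\lceil\kappa/2\rceil$. If $G$ is distance-hereditary but not chordal, then $\gamma(G)=1$.*

(c) *For every integer $k\ge6$, some network with $\kappa\le k$ forces a gap of at least $k^2/8-k$. Hence the constant $1/8$ cannot be lowered in either bound of Theorem 2.*

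*Proof.* Tree extensions preserve $\kappa$ and chordality. Parts (a) and (b) therefore follow from Theorem 2, Lemma 4 and (3).

For (c), put $K=\lfloor k/2\rfloor-1\ge2$ and
$$g_i=\left\lfloor\frac{K-|i|}{2}\right\rfloor\quad(|i|\le K-2),\qquad S=\sum_ig_i=\frac{K(K-1)}2\ge\frac{k^2}{8}-k.$$
Let $H$ consist of rails $(x_0,\dots,x_{2S})$ and $(y_0,\dots,y_{2S})$ joined by rungs. The lowest rung is at height $S$, and the successive cells have lengths $g_{-(K-2)},\dots,g_{K-2}$. The highest rung is thus at height $2S$.

*The stretch of $H$.* The parts below height $S$ are attached trees, so we may ignore them in computing $\kappa(H)$. Consider an induced path whose lower end lies in cell $i$ and whose upper end lies in cell $j\ge i$.

If the path visits both ends of a rung, it does so consecutively. Hence it cannot go below cell $i$ or above cell $j$, and it uses at most $j-i+2$ rungs.

In a cell $l$ with $i<l<j$, it uses the edges of each side either entirely or not at all. It cannot use both sides, as it would then contain all nodes of a cycle. So it has at most $2g_i+2g_j+\sum_{i<l<j}g_l$ rail edges.

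Its ends are at distance at least $\sum_{i<l<j}g_l$. Its excess is therefore at most
$$2g_i+2g_j+(j-i)+2\le2K+2\le k.$$

*The gap.* Let $V_{\mathbf e}$ be all of $H$. Let $a^*$ give each node an age equal to its height, except that $a^*(y_{2S})=2S+1$. This is an infection path with source $y_{2S}$. Apply Lemma 3 with the order $x_0,y_0,x_1,y_1,\dots$, and let $a$ be the restriction of a most likely path.

We claim that $a(x_i)=a(y_i)=i$ for all $i<2S$. For $i=0$, both ages are non-negative, and Lemma 3(ii) gives equality.

Suppose that the claim holds up to height $i<2S-1$. The nodes $x_i,y_i$ have equal ages, so neither is the source, and each has an older neighbor. These neighbors can only be $x_{i+1}$ and $y_{i+1}$, respectively. Their ages are therefore at least $i+1$, and Lemma 3(ii) again gives equality.

The source is the unique oldest node, so it must be $x_{2S}$ or $y_{2S}$. Both have infection range $2S+1$, whereas $\bar d(x_S)\le S+1$. Thus $H$ forces a gap of $S$. ∎

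### C. Computing the Estimator

By Theorem 2, Proposition 2 with $T=R+1$ finds a most likely path on every finite network with $\kappa=0$. The next result, proved in Appendix C, shows that this does not extend to $\kappa=1$ unless $\mathrm P=\mathrm{NP}$.

**Proposition 3.** *Given a finite network, rational parameters and $V_{\mathbf e}$, it is NP-hard to decide whether all most likely infection paths start outside the set of Jordan centers. This holds even for $p=1/2$ and chordal networks with $\kappa\le1$.*

## V. Conclusion

The agreement between Jordan centers and most likely infection paths needs no lower bound on the observation probabilities. It holds on a network and all its tree extensions precisely when the network is Ptolemaic. In general, the worst-case discrepancy for additive stretch at most $\kappa$ is $\kappa^2/8+O(\kappa)$.

These results compare two estimators, and do not bound the distance from either to the true source. Our lower bounds use nodes of large degree, so the sharp bound under a fixed degree constraint remains open. So does the corresponding question when the infection probability grows with the number of infected neighbors.

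## Appendix A: Proof of Lemma 3

List the nodes of $N_H[V_{\mathbf e}]$ as $u_1,\dots,u_M$, putting those outside $V_{\mathbf e}$ first, followed by $w_1,\dots,w_n$. Attach $N_i\ge1$ rays at $u_i$ to obtain $H'$. Put
$$\mu=\max(1-p,\ p(1-q))\in(0,1).$$

Take a consistent path in $H'$. Its restriction $a$ to $H$, started when the first node of $H$ is infected, is a consistent path in $H$. Write $b_i=\max(a(u_i),0)$.

In each slot after $u_i$ is infected, each of its new rays has exactly one susceptible node. That node contributes either $1-p$ or $p(1-q)$. The probability of the path in $H'$ is therefore at most
$$P_H(a)\,\mu^{\sum_iN_ib_i}. \tag{9}$$
If the source is a new node, there is a further factor of at most $p$ for entering $H$. Conversely, each consistent path in $H$ extends to one in $H'$ with the same source and with probability exactly (9). Thus every most likely path starts in $H$, and its restriction maximizes (9).

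Let $b_i^*=\max(a^*(u_i),0)$. Since $P_H(a^*)>0$, we can choose $N_M,N_{M-1},\dots,N_1$ in turn so that
$$\mu^{N_i}<P_H(a^*)\,\mu^{\sum_{j>i}N_jb_j^*}.$$
Suppose that $b$ is lexicographically larger than $b^*$, with first difference at $i$. Then (9) is at most
$$\mu^{N_i+\sum_{j\le i}N_jb_j^*}<P_H(a^*)\,\mu^{\sum_jN_jb_j^*}.$$
Hence every most likely path has $b\le b^*$ lexicographically.

The vector $b^*$ vanishes on $N_H[V_{\mathbf e}]\setminus V_{\mathbf e}$. These coordinates come first, so $b$ vanishes there too, and (ii) follows.

As $n\ge2$, the elapsed time is positive. The set $I_1$ of $a$ is connected, meets $N_H[V_{\mathbf e}]$, and avoids $N_H[V_{\mathbf e}]\setminus V_{\mathbf e}$. It is therefore contained in $V_{\mathbf e}$. This proves (i), and places the source in $V_{\mathbf e}$. ∎

## Appendix B: Proof of Lemma 6

Assume $\kappa<\infty$ and put $\rho=\lfloor\kappa/4\rfloor+2$. Let $Q$ be a shortest path from $c$ to $v$.

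We first show that a connected set $W$ containing $c$ and $v$ comes within distance $\rho$ of each $w\in Q$. Let $\delta=d(w,W)$, and assume $\delta\ge2$. Walking along $Q$ from $w$ in the two directions, let $w^-$ and $w^+$ be the first nodes in $N[W]$. Neither lies in $W$, and $d(w^-,w^+)\ge2\delta-2$.

Take a shortest path from $w^-$ to $w^+$ whose interior lies in $W$. The nodes of $Q$ strictly between $w^-$ and $w^+$ lie outside $N[W]$. So the two paths form an induced cycle of length at least $4\delta-4$, and (3) gives $\delta\le\rho$.

Now let $L=d(v,c)$. The lemma is clear if $L\le2\rho+1$. Otherwise choose $w\in Q$ with $d(c,w)=2\rho+1$, and $z\in V_{\mathbf e}$ with $d(w,z)\ge R$. Let $W$ be the union of shortest paths from $c$ to $z$ and from $v$ to $z$. Choose $w'\in W$ with $d(w,w')\le\rho$.

If $w'$ lay on the first path, then $d(c,w')\ge\rho+1$ would give
$$d(w,z)\le\rho+R-(\rho+1)<R,$$
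a contradiction. So $w'$ lies on the second path. Since $d(v,w')\ge L-3\rho-1$,
$$R\le d(w,z)\le\rho+\bar d(v)-(L-3\rho-1).$$
Thus $L\le\bar d(v)-R+4\rho+1\le\bar d(v)-R+\kappa+9$. ∎

## Appendix C: Proof of Proposition 3

Given $m$ three-element subsets of a set of $n=3J$ elements, it is NP-complete to decide whether $J$ of them cover all elements, even if each element lies in at most three subsets [15, problem SP2]. We may assume that $J\ge4$ and that every element lies in some subset.

Form a clique on $m$ set nodes and one further node $c$. Add a node for each element, adjacent to $c$ and to the sets containing it. This network is chordal. Its induced paths have length at most three, so $\kappa\le1$. Let $V_{\mathbf e}$ be the set of element nodes. Then $c$ is the only Jordan center.

Take $p=1/2$. Let $q_u=1$ on element nodes, $q_u=3/4$ on set nodes, and $1-q_c=3\cdot2^{-(m+J+3)}$. A *trial* is a pair of a slot and a node susceptible at its start. Each trial contributes $1/2$ to (2).

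In a consistent path, $I_1$ is connected and $V_{\mathbf e}\subseteq N[I_1]$, so $I_1$ contains a clique node. Hence every node other than the source has a trial. A path that infects $c$ therefore has probability at most
$$P_0=(1-q_c)\,2^{-(m+n)}=\tfrac34\,2^{-(2m+n+J+1)}.$$
This value is attained with source $c$ and $t=1$.

Now consider a path that does not infect $c$. Its $j$ set nodes in $I_1$ cover the elements, so $j\ge J\ge4$. One of them has age at least two. Otherwise all $j$ would have age one and would be adjacent to a source that is an element node, which is impossible.

Each of the $m+1-j$ clique nodes outside $I_1$ thus has at least two trials. The probability of the path is at most
$$4^{-j}\,2^{-(m+n)-(m+1-j)}=2^{-(2m+n+j+1)}.$$
Every cover by $j$ sets attains this value. Start at one of its sets, infect that set's elements and the other sets of the cover in the first slot, and infect the remaining elements in the second.

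The value exceeds $P_0$ if $j=J$, and is smaller than $P_0$ if $j>J$. Hence no most likely path starts at $c$ if and only if a cover by $J$ sets exists. ∎

## References

[1] D. Shah and T. Zaman, "Rumors in a network: Who's the culprit?" *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[2] K. Zhu and L. Ying, "Information source detection in the SIR model: A sample path based approach," arXiv:1206.5421.

[3] W. Luo, W. P. Tay, and M. Leng, "How to identify an infection source with limited observations," arXiv:1309.4161.

[4] K. Zhu and L. Ying, "A robust information source estimator with sparse observations," arXiv:1309.4846.

[5] W. Luo, W. P. Tay, and M. Leng, "On the universality of Jordan centers for estimating infection sources in tree networks," arXiv:1411.2370.

[6] X.-X. Zhan et al., "Source detection in complex networks: Observability, identifiability, and inference frameworks," arXiv:2611.34652.

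[7] K. Zhu and L. Ying, "Source localization in networks: Trees and beyond," arXiv:1510.01814.

[8] P.-D. Yu, C. W. Tan, and H.-L. Fu, "Epidemic source detection in contact tracing networks: Epidemic centrality in graphs and message-passing algorithms," arXiv:2201.06751.

[9] E. Howorka, "A characterization of Ptolemaic graphs," *J. Graph Theory*, vol. 5, pp. 323–331, 1981.

[10] H.-J. Bandelt and H. M. Mulder, "Distance-hereditary graphs," *J. Combin. Theory Ser. B*, vol. 41, pp. 182–208, 1986.

[11] S. Cicerone, G. D'Ermiliis, and G. Di Stefano, "(k,+)-distance-hereditary graphs," in *Proc. Graph-Theoretic Concepts in Computer Science (WG)*, 2001.

[12] D. Rautenbach, "Graphs with small additive stretch number," *Discuss. Math. Graph Theory*, vol. 24, 2004.

[13] F. F. Dragan and H. M. Guarnera, "Eccentricity terrain of δ-hyperbolic graphs," arXiv:2002.08495.

[14] B. Zong, Y. Wu, A. K. Singh, and X. Yan, "Inferring the underlying structure of information cascades," arXiv:1210.3587.

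[15] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, 1979.
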